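# Covariate Adjustment Makes Anytime-Valid $t$-Intervals Inadmissible

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindon, Ham, Tingley and Bojinov obtain an exact confidence sequence for a regression-adjusted treatment effect by removing the covariate coefficients and the variance through group invariance. We ask whether this removal is free. At a fixed sample size, with a fixed design and known variance, the classical interval is admissible however many covariates are used. Under sequential monitoring the answer changes.

Consider a two-arm experiment with finitely many looks, at least three. Without covariates, the running intersection of the anytime-valid $t$-intervals is admissible. With one or more continuous covariates it is, for almost every design, strictly dominated. Another confidence sequence has higher time-uniform coverage and smaller expected width at every look, for all parameter values, conditionally on the design. Both statements hold with known or unknown variance.

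The cause is a Stein effect for a scalar parameter, in which the looks supply the dimensions. It occurs whenever the covariate imbalances at the different looks do not lie on one line, and for known variance this condition is also necessary. No equivariant procedure can give the improvement.

**Keywords:** Anytime-Valid Inference, Confidence Sequences, Admissibility, Stein Effect, Covariate Adjustment, Group Invariance, Optimal Stopping

## 1 Introduction

### 1.1 Why Ask About Admissibility?

The user of a confidence sequence cares about the probability that it ever excludes the truth, and about its width at each look. Width also measures speed. By the identity of Pratt (1961), the expected width at a look is the probability that a null value has not yet been rejected, integrated over null values.

These goals usually compete. A different mixture or spending function narrows the intervals at some looks and widens them at others. A sequence that can be improved in coverage and in every width at once, at all parameter values, has a defect that such tuning does not address.

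### 1.2 Motivation

Consider the fixed-design linear model
$$y_i=x_i'\beta+z_i\delta+\sigma\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}N(0,1),\tag{1}$$
with $x_i\in\mathbb R^p$ and a scalar treatment effect $\delta$. After $n$ observations, let $\hat\delta$ be the least squares estimate, $\sigma^2v$ its variance and $S^2$ the residual sum of squares. Lindon et al. (2022) test $\delta=\delta_0$ with the right-Haar Bayes factor
$$B_n=\lambda^{1/2}\left(\frac{1+t^2/v}{1+\lambda t^2/v}\right)^{(n-p)/2},\qquad t=\frac{\hat\delta-\delta_0}{S},\quad\lambda=\frac{\phi v}{1+\phi v},\tag{2}$$
where $\phi>0$ is a mixture precision. The sets $\{\delta_0:B_n\le1/\alpha\}$ form a $1-\alpha$ confidence sequence.

By invariance, these sets ignore the estimate of $\beta$. This looks harmless, since Stein's paradox needs three parameters and only one is being estimated. However, let $\gamma$ be the coefficient vector from regressing the treatment on the covariates, which we call the *imbalance*. The hardest direction in which to detect a change of $(\beta,\delta)$ is $(-\gamma,1)$. The imbalance drifts as units arrive, so a confidence sequence must guard several directions at once. We show that Stein's paradox appears when these directions span three dimensions.

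Section 2 states the results. Section 3 represents confidence sequences as stopping rules and constructs the improvement. The remaining proofs are in the appendices.

### 1.3 Literature Review

Several optimality notions have been studied for anytime-valid procedures. Ramdas et al. (2020) treat admissibility under pathwise comparison. Pérez-Ortiz et al. (2024) prove worst-case growth optimality of invariant likelihood ratios. Wang and Ramdas (2025) study optimal width rates for $t$ confidence sequences, and Fischer and Ramdas (2026) recover the error probability lost to overshoot. These results do not decide admissibility in coverage and expected width. We compare against actual rather than nominal coverage, so overshoot plays no part in our improvement.

For fixed $n$ and known variance, the usual confidence set for a normal mean is inadmissible in three or more dimensions (Brown, 1966; Joshi, 1967) and admissible in one or two (Joshi, 1969). Kabaila et al. (2010) deduce that the interval for one regression coefficient is admissible for any number of covariates. For unknown variance, they prove admissibility within a broad class, and Leeb and Kabaila (2017) prove it with length compared conditionally on the variance estimate.

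The closest earlier phenomenon is the ancillarity paradox of Brown (1990); see also Wang (1999). There, shrinking the slopes improves the estimate of an intercept, but only after averaging over a random design. Our improvement holds conditionally on the design. That nuisance location parameters can make invariant rules inadmissible goes back to Portnoy and Stein (1971) and Berger (1976).

We borrow the shrinkage field of James and Stein (1961), the local risk expansions of Brown (1979) and the limiting-Bayes method of Blyth (1951). Assigning different variance priors to different risk components follows Lehmann and Stein (1948).

### 1.4 Notation

Fix looks $n_1<\dots<n_N$, which may be consecutive integers. A subscript $j$ refers to the first $n_j$ observations. Write $\theta=(\beta',\delta)'$ and $\delta=c'\theta$. Let $W_j=[X_j,Z_j]$ be the design matrix, $\hat\theta_j$ the least squares estimate, and
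$$V_j=(W_j'W_j)^{-1},\qquad v_j=c'V_jc,\qquad\nu_j=n_j-p-1,\qquad\gamma_j=(X_j'X_j)^{-1}X_j'Z_j.$$
We assume that $W_1$ has full column rank, $\nu_1\ge1$ and $v_1>\dots>v_N$. Since $V_jc=v_j(-\gamma_j',1)'$, the space $\mathcal L=\operatorname{span}\{V_1c,\dots,V_Nc\}$ has dimension
$$k=1+\text{the affine dimension of }\{\gamma_1,\dots,\gamma_N\}.$$
Let $P$ be the orthogonal projection onto $\mathcal L$.

If $\sigma$ is unknown, $S_j^2$ is the residual sum of squares. If $\sigma$ is known, $S_j=\sigma$. Given constants $r_1>\dots>r_N>0$, put
$$I_j=[L_j,U_j]=[\hat\delta_j-r_jS_j,\ \hat\delta_j+r_jS_j],\qquad J_j=I_1\cap\dots\cap I_j.$$
The sets obtained from (2) have this form from the first time they are bounded, as do their known-variance counterparts (Appendix A). We study the running intersection $J$, because it trivially improves on $I$. The letter $K$ denotes constants that may change from line to line.

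## 2 Main Results: A Sequential Stein Effect

A *procedure* is a sequence of jointly measurable sets $C_1,\dots,C_N\subset\mathbb R$, possibly randomized, with $C_j$ depending on the design and the first $n_j$ outcomes. Its coverage and expected widths are
$$R_0(C)=\mathbb P_{\theta,\sigma}[\forall j:\delta\in C_j],\qquad R_m(C)=\mathbb E_{\theta,\sigma}|C_m|/\sigma\quad(1\le m\le N).$$

**Definition 2.1.** $C$ is *at least as good as* $J$ if $R_0(C)\ge R_0(J)$ and $R_m(C)\le R_m(J)$ for all $m\ge1$ and all parameter values. $J$ is *admissible* if every such $C$ agrees with $J$ up to null sets, that is, $|C_m\triangle J_m|=0$ almost surely for all $m$.

Call $C$ *equivariant* if replacing $Y$ by $aY+W\theta_*$ replaces $C_j$ by $aC_j+c'\theta_*$. Here $a>0$, and $a=1$ when $\sigma$ is known. Within this class $J$ cannot be improved, whatever the radii.

**Proposition 2.2.** There are weights $w_1,\dots,w_N>0$ such that $J$ maximizes $R_0-\sum_mw_mR_m$ among equivariant procedures, uniquely up to null sets.

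**Theorem 2.3.** Suppose $k\ge3$, that is, $\gamma_1,\dots,\gamma_N$ are not collinear. Whether $\sigma$ is known or unknown, there is a nonrandomized sequence of nested intervals $C$ such that, at every parameter value,
$$\mathbb P[\forall j:\delta\in C_j]>\mathbb P[\forall j:\delta\in J_j]\qquad\text{and}\qquad\mathbb E|C_m|<\mathbb E|J_m|\quad\text{for every }m\le N.$$

The improved sequence is the running intersection of the intervals
$$\hat\delta_j+\tau S_jh_j(\hat\theta_j/S_j)\ \pm\ S_j\big(r_j+\tau\rho_j(\hat\theta_j/S_j)\big).\tag{3}$$
Here $\tau>0$ is small, $h_j$ is a James–Stein correction, and $\rho_j$ distributes the gain among the looks. The condition on $k$ is sharp.

**Theorem 2.4.** $J$ is admissible if $\sigma$ is known and $k\le2$, or if $\sigma$ is unknown and $p\le1$.

With the radii from (2), monitoring need not end at $n_N$. The test martingale strictly exceeds $1/\alpha$ when it excludes $\delta$, so the original sequence has error probability strictly below $\alpha$ over an infinite horizon. The perturbation (3) changes the coverage event with probability $O(\tau)$, uniformly in the parameters. For small $\tau$, appending the original intervals after $n_N$ therefore gives a $1-\alpha$ confidence sequence over the infinite horizon.

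### 2.1 Two-Arm Experiments

**Corollary 2.5.** Let $z_i\in\{0,1\}$, with both arms present at the first look, and let $N\ge3$. Let $x_i$ consist of an intercept and $p-1$ covariates, where the covariates of all units have a joint density given the assignments. For almost every design, and for known or unknown $\sigma$, $J$ is admissible if and only if $p=1$.

The proof is in Appendix A. Discrete covariates can have the same effect.

**Example 2.6.** Adjust for two strata, so that $\gamma_j$ is the pair of treated fractions. Look when each stratum has 100, 200 and 300 units. If the treated counts are $(50,50)$, $(104,100)$ and $(150,156)$, the imbalances are $(.50,.50)$, $(.52,.50)$ and $(.50,.52)$. These are not collinear, so $J$ is strictly dominated. If blocking instead balances every stratum exactly at every look, then $k=1$. For known variance $J$ is then admissible, with any number of strata.

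## 3 Theory

In this section we take $\sigma=1$, as scale equivariance allows. Let $\psi$ and $\Psi$ be the density and distribution function of $N(0,v_N)$.

### 3.1 Residual Increments

Set $V_{N+1}=0$, $v_{N+1}=0$, $\omega_j=(v_j-v_{j+1})^{1/2}$ and $g_j=(V_j-V_{j+1})c/\omega_j$. The vectors $g_j$ span $\mathcal L$.

The residual spaces of successive looks, padded with zeros, are nested. Expand the error vector $\varepsilon$ in an orthonormal basis adapted to them. This gives independent standard Gaussian blocks: $\xi_0$ in the first residual space, $\xi_j$ in the increment from look $j$ to look $j+1$, and $\xi_N$ in the column space of $W_N$.

The difference $\hat\theta_j-\hat\theta_{j+1}$ has mean zero for all $\theta$ and is uncorrelated with the residuals at look $j$. It is therefore linear in $\xi_j$, and its covariance is $V_j-V_{j+1}$. Likewise $\hat\theta_N-\theta$ is linear in $\xi_N$. After rotating each block,
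$$u_j:=\hat\theta_j-\theta=\sum_{l\ge j}(g_l\zeta_l+\Delta_l),\qquad\hat\delta_j-\delta=\sum_{l\ge j}\omega_l\zeta_l,\tag{4}$$
where $\zeta_l$ is the first coordinate of $\xi_l$ and $\Delta_l$ is linear in the other coordinates.

For a candidate value $\delta_0$, put $t_j=(\hat\delta_j-\delta_0)/S_j$. Then
$$t_{j+1}=A_jt_j-\omega_jD_j,\qquad A_j=S_j/S_{j+1},\quad D_j=\zeta_j/S_{j+1}.\tag{5}$$
The *residual pattern* at look $j$ is $(\xi_0,\dots,\xi_{j-1})/S_j$. It determines $(A_l,D_l)$ for $l<j$, and it is independent of $(S_j,\xi_j,\dots,\xi_N)$. We write $\mathbb E_t$ when (5) is started at $t_j=t$, and set $1_{j:m}=1\{|t_l|\le r_l\text{ for }j<l\le m\}$.

### 3.2 Confidence Sequences via Optimal Stopping

A nested confidence sequence decides, for each $\delta_0$, when to discard it. Keeping it costs width and may earn coverage. For $\kappa\in[-1/2,15]$, define backward in $j$
$$G_N^\kappa(t)=\mathbb E[S_N^{1+\kappa}\psi(tS_N)],\qquad F_j^\kappa=\big(G_j^\kappa-G_j^\kappa(r_j)\big)_+,\qquad G_j^\kappa(t)=\mathbb E_t[A_j^{1+\kappa}F_{j+1}^\kappa(t_{j+1})],\tag{6}$$
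and set $w_j(\kappa)=G_j^\kappa(r_j)/\mathbb ES_j^{1+\kappa}$. The exponent $\kappa$ has no effect when $\sigma$ is known.

**Lemma 3.1.** Each $G_j^\kappa$ is even and positive, with a strictly negative derivative for $t>0$. The function and its derivative are bounded and jointly continuous in $(t,\kappa)$.

The proof is in Appendix B. It follows that $w_j>0$ and that $F_j^\kappa(t)>0$ exactly when $|t|<r_j$. Unrolling (6) gives
$$G_j^\kappa(t)=\mathbb E_t\Big[S_j^{1+\kappa}\Big(\psi(t_NS_N)1_{j:N}-\sum_{m>j}w_m(\kappa)1_{j:m}\Big)\Big].\tag{7}$$

*Proof of Proposition 2.2.* Take $\kappa=0$. Passing to the running intersection preserves coverage, and it lowers some expected width unless it changes only null sets. So assume $C$ is nested. By equivariance, whether $\delta_0\in C_j$ depends on the data only through $t_j$ and the residual pattern. Integrating out $\zeta_N$ gives
$$R_0-\sum_mw_mR_m=\mathbb E\int\Big(1\{\delta_0\in C_N\}\psi(t_NS_N)-\sum_mw_m1\{\delta_0\in C_m\}\Big)d\delta_0.$$
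At look $j$ substitute $d\delta_0=S_jdt_j$. Discarding $\delta_0$ earns zero from then on. By backward induction in (6), keeping it earns at most $G_j^0(t_j)-G_j^0(r_j)$, with equality if $J$ is followed afterwards.

Let $E_j$ be the set of $t_j$ for which $C$ and $J$ first disagree at look $j$. The objective of $J$ then exceeds that of $C$ by at least $\sum_j\mathbb E\int_{E_j}|G_j^0(t)-G_j^0(r_j)|dt$. ∎

### 3.3 Constructing the Improvement

To first order, moving an endpoint matters only when that endpoint is binding. For $1\le j\le N$, define measures on pairs $(u,s)\in\mathbb R^{p+1}\times(0,\infty)$ by
$$\int\Phi\,d\mu_{jm}=\mathbb E[1\{L_j\in J_m\}\Phi(u_j,S_j)]\qquad(m\ge j),$$
$$\int\Phi\,d\mu_{j0}=\mathbb E[1\{L_j\in J_N\}\psi(\hat\delta_N-L_j)\Phi(u_j^*,S_j)],$$
and $\mu_{jm}=0$ for $1\le m<j$. Here $u_j^*$ is (4) with $\zeta_N$ replaced by $t_NS_N/\omega_N$, evaluated at $\delta_0=L_j$. These measures do not depend on $\theta$ and have all moments finite.

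**Lemma 3.2.** Suppose $h_j,\rho_j$ are $C^1$, and that they and their gradients at $\eta$ are bounded by $K/(1+|P\eta|)$. For the sequence $C$ given by (3), small $\tau$ and $0\le m\le N$,
$$R_m(C)-R_m(J)=\tau\Lambda_m(\theta)+O\Big(\frac{\tau^2}{1+|P\theta|^2}\Big)$$
uniformly in $\theta$, where
$$\Lambda_m(\theta)=\sum_j\int s\Big[(h_j+\rho_j)\Big(\frac{\theta-u}{s}\Big)-(h_j-\rho_j)\Big(\frac{\theta+u}{s}\Big)\Big]d\mu_{jm}.$$

The proof is in Appendix C. For $\kappa\in[0,2]$, define the smooth functions
$$a_{jm}(\kappa)=\int s^{1+\kappa}d\mu_{jm},\qquad e_{jm}(\kappa)=\int s^\kappa u\,d\mu_{jm},\qquad d_j=e_{j0}-\sum_{m\ge1}w_me_{jm}.$$

**Lemma 3.3.** For each $\kappa\in[0,2]$:

1. the matrix $(a_{jm})_{j,m\ge1}$ is triangular with positive diagonal;
2. $a_{j0}=\sum_{m\ge1}w_ma_{jm}$;
3. the vectors $e_{jm}$ lie in $\mathcal L$, and $d_1,\dots,d_N$ span $\mathcal L$.

The proof is in Appendix D. Part 2 says that changes of radius have no net value at the prices $w_m$. Part 3 says that changes of center act in $k$ independent directions.

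Studentization makes the correct prices depend on the rate $\kappa$ at which the shrinkage factor decays. We therefore let that rate change slowly. Fix a smooth nondecreasing function $\Upsilon$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $b>0$ and $\eta\in\mathcal L$, put $\hat\eta=\eta/|\eta|$ and
$$\kappa(\eta)=2\Upsilon(b\log|\eta|),\qquad f(\eta)=\exp\Big(-\int_0^{|\eta|}2\Upsilon(b\log y)\frac{dy}{y}\Big)\ge\frac1{1+|\eta|^2}.$$

**Lemma 3.4.** Let $\Gamma(\kappa,\hat\eta)$ be continuous, with $\Gamma(0,\cdot)$ constant, and write $\Gamma[\eta]=\Gamma(\kappa(\eta),\hat\eta)$. Let $Q(u,s)$ be a polynomial. As $b\to0$, uniformly in $\theta\in\mathcal L$ and $|y|\le1$,
$$\int Q\,f(\eta)\Gamma[\eta]\Big|_{\eta=(\theta+yPu)/s}d\mu_{jm}=f(\theta)\Big(\Gamma[\theta]\int Qs^{\kappa(\theta)}d\mu_{jm}+o(1)\Big).$$

This is also proved in Appendix D.

*Proof of Theorem 2.3.* All functions below are defined on $\mathcal L$ and composed with $P$, so we may take $\theta\in\mathcal L$. Let $\ell_j(\kappa)=-(\sum_ld_ld_l')^{-1}d_j$, with the inverse taken on $\mathcal L$. Then $\sum_j\ell_jd_j'=-I$ on $\mathcal L$. For functions $\Gamma_j(\kappa,\hat\eta)$ to be chosen, put
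$$T_m=\sum_j\big[a_{jm}\Gamma_j-e_{jm}'(I-\kappa\hat\eta\hat\eta')\ell_j\big],\qquad0\le m\le N.$$
By Lemma 3.3, whatever the $\Gamma_j$,
$$T_0-\sum_{m\ge1}w_mT_m=\operatorname{tr}_{\mathcal L}(I-\kappa\hat\eta\hat\eta')=k-\kappa\ge1.\tag{8}$$
This is the only use of $k\ge3$.

Choose $c_0>0$ with $c_0\sum_mw_m(\kappa)\le1/2$ on $[0,2]$. Solve the triangular system $T_1=\dots=T_N=-c_0$ for the $\Gamma_j$. The solution is smooth, and it is free of $\hat\eta$ at $\kappa=0$. By (8), $T_0\ge1/2$.

Now set
$$h_j(\eta)=f(\eta)\,\ell_j(\kappa(\eta))'\eta,\qquad\rho_j(\eta)=f(\eta)\Gamma_j[\eta].$$
Since $|\eta||\nabla\kappa|=O(b)$, we have $\nabla h_j=f\,(I-\kappa\hat\eta\hat\eta')\ell_j+O(bf)$. Also
$$s\Big[h_j\Big(\frac{\theta-u}s\Big)-h_j\Big(\frac{\theta+u}s\Big)\Big]=-\int_{-1}^1u'\nabla h_j\Big(\frac{\theta+yu}s\Big)dy.$$
Lemma 3.4 therefore gives $\Lambda_m(\theta)=2f(\theta)(T_m[\theta]+o(1))$ uniformly in $\theta$. Fix $b$ so small that $\Lambda_0\ge f/2$ and $\Lambda_m\le-c_0f$ for all $m\ge1$.

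For this $b$, $f$ is constant near zero and proportional to $|\eta|^{-2}$ outside a ball, so Lemma 3.2 applies. Its remainder is at most $K\tau^2f(\theta)$. Hence, for small $\tau$, all $N+1$ inequalities hold strictly at every $\theta$. ∎

## 4 Discussion

An interval for one coefficient is a one-dimensional problem, but a confidence sequence for it has dimension $k$. The treatment and the intercept contribute at most two dimensions, and one covariate generically supplies the third. Balancing the covariates exactly at each look returns the dimension to one.

The results do not argue against covariate adjustment. They show that the invariant analysis of the adjusted model leaves information unused. Our construction needs the design and the schedule of looks in advance. We have not quantified its gain, which may be very small.

Two cases remain open: domination over infinitely many looks, and unknown variance with $p\ge2$ and collinear imbalances.

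## References

Berger, J. O. (1976). Inadmissibility results for generalized Bayes estimators of coordinates of a location vector. *Ann. Statist.* 4, 302–333.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37, 1087–1136.

Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications. *Ann. Statist.* 7, 960–994.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* 18, 471–493.

Fischer, L. and A. Ramdas (2026). Improving Wald's (approximate) sequential probability ratio test by avoiding overshoot. *IEEE Trans. Inform. Theory* 72(4).

James, W. and C. Stein (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

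Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. *Ann. Math. Statist.* 38, 1868–1875.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* 40, 1042–1067.

Kabaila, P., K. Giri, and H. Leeb (2010). Admissibility of the usual confidence interval in linear regression. *Electron. J. Statist.* 4, 300–312.

Leeb, H. and P. Kabaila (2017). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: the unknown variance case. *J. R. Statist. Soc. B* 79, 801–813.

Lehmann, E. L. and C. Stein (1948). Most powerful tests of composite hypotheses. I. Normal distributions. *Ann. Math. Statist.* 19, 495–516.

Lindon, M., D. W. Ham, M. Tingley, and I. Bojinov (2022). Anytime-valid $F$-tests for faster sequential experimentation through covariate adjustment. arXiv:2210.08589.

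Pérez-Ortiz, M. F., T. Lardy, R. de Heide, and P. Grünwald (2024). E-statistics, group invariance and anytime-valid testing. *Ann. Statist.* 52, 1410–1432.

Portnoy, S. and C. Stein (1971). Inadmissibility of the best invariant test in three or more dimensions. *Ann. Math. Statist.* 42, 799–801.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.

Ramdas, A., J. Ruf, M. Larsson, and W. Koolen (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.

Wang, Hongjian and A. Ramdas (2025). Anytime-valid $t$-tests and confidence sequences for Gaussian means with unknown variance. *Sequential Anal.* 44, 56–110.

Wang, Hsiuying (1999). Brown's paradox in the estimated confidence approach. *Ann. Statist.* 27, 610–626.

## A Mixture Radii and Generic Designs

**The radii decrease.** In (2), put $i=1/(\phi v)$, $y=\phi t^2$ and $m=n-p\ge2$. Then
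$$2\log B_n=(m-1)\log(1+i)+m\log(1+iy)-m\log(1+i+iy).$$
This is increasing in $y$ and in $m$, and vanishes at $i=0$. Its derivative in $i$ has the sign of
$$(m-1)(1+iy)\Big(1+\frac{iy}{1+i}\Big)-m,$$
which increases with $i$. Hence, once $B_n>1$, it increases strictly with $i$. The value of $|t|$ solving $B_n=1/\alpha$ therefore decreases strictly from look to look.

For known variance, $2\log B_n=i^2y/(1+i)-\log(1+i)$. Its derivative has the sign of $yi(i+2)/(1+i)-1$, and the same argument applies.

*Proof of Corollary 2.5.* The matrix $W_1$ has full rank almost surely. Let $H=(X'X)^{-1}$. Adding a row $(x,z)$ changes $\gamma$ and $1/v$ by
$$\frac{Hx\,(z-x'\gamma)}{1+x'Hx}\qquad\text{and}\qquad\frac{(z-x'\gamma)^2}{1+x'Hx},$$
respectively. The earlier fitted values of the treatment average to a number in $(0,1)$. Thus $z-x'\gamma$ is a nonzero affine function of the new covariates, and $v$ decreases strictly almost surely. For $p=1$, apply Theorem 2.4.

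Let $p\ge2$. The updated $\gamma$ lies in a given hyperplane with normal $\ell\ne0$ exactly when
$$(\ell'Hx)(z-x'\gamma)=a(1+x'Hx)$$
for a certain constant $a$. Suppose this were an identity in the new covariates. The left side is a product of two nonzero affine functions, so $a\ne0$. Both factors would then be nonconstant, so the left side would have a real zero, whereas the right side has none.

Each $\gamma_j$, $j\ge2$, therefore almost surely avoids any given hyperplane determined by the preceding rows. So $\gamma_1,\gamma_2,\gamma_3$ are not collinear, and Theorem 2.3 applies. ∎

## B Proof of Lemma 3.1

The claims are clear for $j=N$. Assume them for $j+1$, and drop the subscript $j$ from $A,D,\omega$. The function $F=F_{j+1}^\kappa$ is Lipschitz, and $At-\omega D$ has no atoms. Hence $(G_j^\kappa)'(t)=\mathbb E[A^{2+\kappa}F'(At-\omega D)]$, and dominated convergence gives boundedness and joint continuity. Symmetry of $D$ given $A$ gives evenness.

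The function $F$ is a mixture of the indicators $1\{|t|\le y\}$, with a mixing density that is positive on $(0,r_{j+1})$. It therefore suffices to examine
$$t\mapsto\mathbb E[A^{1+\kappa}1\{|At-\omega D|\le y\}],\qquad t>0.$$
For known $\sigma$ this is $\mathbb P[|t-\omega\zeta_j|\le y]$, which has a negative derivative.

For unknown $\sigma$, write $(A,D)=\varrho(\cos\vartheta,\sin\vartheta)$. The angle $\vartheta=\arctan(\zeta_j/S_j)$ is independent of $\varrho\in(0,1]$ and has density proportional to $\cos^{\nu_j-1}\vartheta$. Given $\varrho$, the event is an arc of the circle $\mathbb R/\pi\mathbb Z$ with center and half-length
$$\vartheta_0=\arctan(t/\omega),\qquad\ell=\arcsin\min\Big(1,\frac{y}{\varrho\sqrt{t^2+\omega^2}}\Big).$$
The weight on this circle is $|\cos\vartheta|^{\nu_j+\kappa}$, with a positive exponent.

As $t$ grows, $\vartheta_0$ increases. This cannot increase the weight of the arc, because $|\cos(\vartheta_0+\ell)|\le|\cos(\vartheta_0-\ell)|$. The half-length is nonincreasing, and it has a negative derivative when $y<\varrho\omega$. Fatou's lemma gives $(G_j^\kappa)'(t)<0$. Finally, $G_j^\kappa$ is nonnegative and strictly decreasing on $(0,\infty)$, hence positive. ∎

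## C Proof of Lemma 3.2

Let $M=1+|\varepsilon|$ and $\tau_\theta=\tau/(1+|P\theta|)$. From
$$\frac1{1+|P(\theta+u)|/s}\le\frac{1+s+|u|}{1+|P\theta|},$$
each endpoint moves by at most $K\min(\tau S_j,\tau_\theta M^2)$. The derivative of this displacement in $\zeta_N$ is at most $K\min(\tau,\tau_\theta M)$.

**Near ties.** If $Q$ is the difference of two of the $2N$ original endpoints, then
$$\mathbb E[M^21\{|Q|\le yM^2\}]\le Ky\qquad(y>0).\tag{9}$$
To see this, let the endpoints belong to looks $j\le l$. For unknown $\sigma$, hold $\xi_j,\dots,\xi_N$ fixed. Since $0\le\partial S_l/\partial S_j\le1$, $Q$ is monotone in $S_j$, with absolute slope at least $r_j-r_l$, or $2r_j$ if $l=j$. For known $\sigma$, either $Q$ has slope $\pm\omega_j$ in $\zeta_j$, or it is a nonzero constant and (9) is Markov's inequality. The relevant density, of $S_j$ or $\zeta_j$, is at most $Ke^{-s^2/4}$. Summing over unit intervals of that variable and integrating over the others proves (9).

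**Widths.** We have $|J_m|=(\min_{j\le m}U_j-\max_{j\le m}L_j)_+$. This function of the endpoints is Lipschitz, and it is linear as long as their order is unchanged. By (9), linearizing it has expected error $O(\tau_\theta^2)$. Its derivative in $L_j$ is $-1\{L_j\in J_m\}$, which gives the second term of $\Lambda_m$. The reflection $\varepsilon\mapsto-\varepsilon$ exchanges upper and lower endpoints and gives the first.

**Coverage.** Condition on all Gaussian coordinates except $\zeta_N$, and omit $\zeta_N$ from $M$. Put $e=\omega_N\zeta_N$, $\bar L_j=L_j-\hat\delta_N$ and $\bar U_j=U_j-\hat\delta_N$. The last two do not depend on $e$.

If $q(e)$ is the displacement of $L_j$, the perturbed endpoint is at most $\delta$ exactly when $e+\bar L_j+q(e)\le0$. For small $\tau$ we have $|q'|\le1/2$, so this reads $e\le-\tilde L_j$ for a unique $\tilde L_j$. The displacement bounds give $|\tilde L_j|\le KM$ and
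$$\tilde L_j=\bar L_j+q(-\bar L_j)+O(\tau_\theta^2M^3).$$
Define $\tilde U_j$ likewise. The conditional coverage is $(\Psi(\min\tilde U_j)-\Psi(\max\tilde L_j))_+$. This function is Lipschitz, with bounded second derivatives as long as the order of the endpoints is unchanged. By (9), linearization again has expected error $O(\tau_\theta^2)$.

The derivative in $\bar L_j$ is $-\psi(\bar L_j)1\{L_j\in J_N\}$, and setting $e=-\bar L_j$ turns $u_j$ into $u_j^*$. Together with the reflection, this gives $\Lambda_0$. ∎

## D The First-Order Terms

*Proof of Lemma 3.3.* The event $\{L_j\in J_{j-1}\}$, with $J_0=\mathbb R$, depends only on the residual pattern at look $j$. Its probability $q_j$ is positive: since the radii decrease, it holds when $\xi_1,\dots,\xi_{j-1}$ are small relative to $S_1$.

At $\delta_0=L_j$ we have $t_j=r_j$. By independence, in the definition of $\mu_{jm}$ we may replace $1\{L_j\in J_m\}$ by $q_j1_{j:m}$ and take the expectation $\mathbb E_{r_j}$. Thus $a_{jj}=q_j\mathbb ES_j^{1+\kappa}>0$, and part 2 is (7) at $t=r_j$.

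Each $\Delta_l$ in (4) contributes zero to $e_{jm}$, since the weights are even in the coordinates on which it depends. Hence $e_{jm}\in\mathcal L$ and $d_j=\sum_{l\ge j}c_{jl}g_l$ for some scalars $c_{jl}$. It suffices to show that $c_{jj}>0$.

For $j=N$, we have $c_{NN}=q_Nr_NG_N^\kappa(r_N)/\omega_N>0$. For $j<N$, the term $m=j$ has mean zero. Using $S_j^\kappa\zeta_j=A_j^\kappa D_jS_{j+1}^{1+\kappa}$ and (7),
$$c_{jj}=q_j\mathbb E\big[A_j^\kappa D_jF_{j+1}^\kappa(A_jr_j-\omega_jD_j)\big].$$
Pair $D_j>0$ with $-D_j$. By Lemma 3.1,
$$F_{j+1}^\kappa(A_jr_j-\omega_jD_j)\ge F_{j+1}^\kappa(A_jr_j+\omega_jD_j).$$
The inequality is strict when $|A_jr_j-\omega_jD_j|<r_{j+1}$, which has positive probability. So $c_{jj}>0$. ∎

*Proof of Lemma 3.4.* As functions of $|\eta|$, $f$ is nonincreasing and $|\eta|^2f$ is nondecreasing. Also $f=1$ on the unit ball. It follows that $f(\eta)/f(\theta)\le(1+s+|u|)^2$. We may therefore restrict $(u,s)$ to a compact subset of $\mathbb R^{p+1}\times(0,\infty)$.

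If $|\theta|\le e^{1/(2b)}$ and $b$ is small, then $f=1$ and $\kappa=0$ at both $\theta$ and $\eta$, so the integrands agree. Otherwise, uniformly, $\hat\eta-\theta/|\theta|\to0$ and $\log(|\eta|/|\theta|)\to-\log s$. Between these two radii $\kappa$ varies by $O(b)$. Hence $f(\eta)/f(\theta)=s^{\kappa(\theta)}+o(1)$ and $\Gamma[\eta]=\Gamma[\theta]+o(1)$. ∎

## E Proof of Theorem 2.4

Let $C$ be at least as good as $J$. It suffices to treat nested $C$. Indeed, if its running intersection agrees with $J$, the width inequalities force $C$ to agree with $J$ too. We regard any randomization as part of the data.

For known $\sigma$, take $\sigma=1$ and restrict $\theta$ to $\mathcal L$. The restricted estimate is the $V_j^{-1}$-orthogonal projection of $\hat\theta_j$ onto $\mathcal L$. In that inner product, $c'\theta$ is represented by $V_jc\in\mathcal L$, so $\hat\delta_j$ is unchanged.

Thus in both cases $\theta$ ranges over a space of dimension at most two. Below, $S_j$, $u_j$ and $\xi_j$ are computed from the standardized errors $\varepsilon$, so that $t_j=(\hat\delta_j-\delta_0)/(\sigma S_j)$.

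**Step 1) Priors for $\sigma$.** Given functions $\Pi_0,\dots,\Pi_N$ on $(0,\infty)$, define
$$G_N(t,s)=\mathbb E[S_N\psi(tS_N)\Pi_0(s/S_N)],\qquad H_j(t,s)=G_j(t,s)-\mathbb E[S_j\Pi_j(s/S_j)],$$
$$G_j(t,s)=\mathbb E_t[A_j1_{j:j+1}H_{j+1}(t_{j+1},s/A_j)].$$
We find $\Pi_m$, each between two positive multiples of $\sigma^{1/2}(1+\sigma)^{-31/2}$, and $c_1>0$, such that
$$\operatorname{sign}(r_j-|t|)\,H_j(t,s)\ge c_1\Pi_0(s)\,m_j(t),\qquad m_j(t):=\min\big(1,\big||t|-r_j\big|\big).\tag{10}$$
For known $\sigma$, instead set $s=1$, $\Pi_0=1$ and $\Pi_m=w_m$, and omit all integrals over $s$ and $\sigma$. In that case (10) follows from Lemma 3.1.

For unknown $\sigma$, let
$$\kappa(\sigma)=-\tfrac12+\tfrac{31}2\Upsilon(a\log\sigma),\qquad\Pi_0(\sigma)=\exp\Big(-\int_1^\sigma\kappa(y)\frac{dy}y\Big),\qquad\mathcal D=\sigma\frac d{d\sigma}.$$
We always have $\Pi_0(\sigma/y)\le\max(y^{-1/2},y^{15})\Pi_0(\sigma)$. As $a\to0$, uniformly in $\sigma$ and locally uniformly in $y>0$,
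$$\frac{\mathcal D^i\Pi_0}{\Pi_0}=(-\kappa)^i+o(1),\qquad\kappa(\sigma/y)=\kappa(\sigma)+o(1),\qquad\frac{\Pi_0(\sigma/y)}{\Pi_0(\sigma)}=y^{\kappa(\sigma)}+o(1).\tag{11}$$

Call an operator *elementary* if it is a finite sum of maps $\Phi\mapsto\mathbb E[\Omega\,(\mathcal D^i\Phi)(\cdot/A)]$, with random variables $0<A\le1$ and $|\Omega|\le KA$. Such operators are closed under composition. An elementary $T$ multiplies a pure power $\sigma^{-\kappa}$ by a number $\hat T(\kappa)$. By (11) and dominated convergence,
$$T\Pi_0(\sigma)=\big(\hat T(\kappa(\sigma))+o(1)\big)\Pi_0(\sigma)\quad\text{uniformly in }\sigma.\tag{12}$$

Write $\mathcal M_\nu\Phi(s)=\mathbb E[\chi_\nu\Phi(s/\chi_\nu)]$, where $\chi_\nu$ is a chi variable. Since $\chi_\nu$ is distributed as $\chi_{\nu+1}$ times an independent factor in $(0,1)$, we have $\mathcal M_\nu=\mathcal M_{\nu+1}T$ for an elementary $T$. Integration by parts gives $\mathcal M_{\nu+2}=\nu^{-1}\mathcal M_\nu(\nu+1-\mathcal D)$. So, for $m\ge j$, $\mathcal M_{\nu_m}$ is $\mathcal M_{\nu_j}$ composed with an elementary operator.

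Unrolling the recursion gives
$$G_j(r_j,s)=\mathbb E_{r_j}\Big[S_j\Big(\psi(t_NS_N)\Pi_0(s/S_j)1_{j:N}-\sum_{m>j}\Pi_m(s/S_j)1_{j:m}\Big)\Big].$$
In the $m$th term, $(S_j/S_m,1_{j:m})$ is independent of $S_m$. That term therefore equals $\mathcal M_{\nu_m}T\Pi_m$ with $T$ elementary. The first term has the same form, because absorbing $\psi(t_NS_N)$ into the chi density rescales $S_N$ by $(1+t_N^2/v_N)^{-1/2}$.

Working backward in $j$, we obtain elementary operators $T_j$, free of $a$, such that $\Pi_j=T_j\Pi_0$ makes $H_j(\pm r_j,s)=0$ for all $s$. Applied to $\sigma^{-\kappa}$, this construction reproduces (6). Hence $\hat T_j=w_j$, and (12) gives the required bounds on $\Pi_j$ for small $a$.

Since $H_{j+1}$ vanishes at $\pm r_{j+1}$, its truncation is Lipschitz in $t$, and we may differentiate under the expectation. Backward induction using (11) gives
$$\partial_tH_j(t,s)=\Pi_0(s)\big((G_j^{\kappa(s)})'(t)+o(1)\big),\qquad H_j(t,s)=\Pi_0(s)\big(G_j^{\kappa(s)}(t)-G_j^{\kappa(s)}(r_j)+o(1)\big),$$
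uniformly in $(t,s)$. Use the first relation near $\pm r_j$ and the second elsewhere. Lemma 3.1 and compactness of $[-1/2,15]$ yield (10) for small $a$, which we now fix.

**Step 2) Priors for $\theta$.** For $0<b\le1/4$ and $R=e^{1/b^2}$, let
$$\pi(\theta)=(1+|\theta|^2)^{-b}(1+|\theta|^2/R^2)^{-2},\qquad\lambda(\theta)=\frac b{1+|\theta|}+\frac1{R+|\theta|}.$$
Then $\pi$ is integrable and $|\nabla\log\pi|\le K\lambda$. Moreover $\lambda(\theta+u)\le(1+|u|)\lambda(\theta)$ and $\pi(\theta+u)\le(1+|u|)^5\pi(\theta)$. Consequently
$$|\pi(\theta+u)-\pi(\theta)|\le K\pi(\theta)\lambda(\theta)(1+|u|)^7,\tag{13}$$
with $K$ free of $b$. As $b\to0$, we have $\pi\to1$ and $\lambda\to0$ pointwise. Because the dimension is at most two,
$$\int\pi\lambda^2d\theta\le K(b+R^{-2b})\to0.\tag{14}$$

**Step 3) The first disagreement.** Define
$$\mathcal B(C)=\iint\pi(\theta)\Big[\Pi_0(\sigma)R_0(C)-\sum_{m\ge1}\Pi_m(\sigma)R_m(C)\Big]d\theta\,\frac{d\sigma}\sigma.$$
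Every term is finite, and $\mathcal B(C)\ge\mathcal B(J)$.

For fixed $\varepsilon$, the change of variables $(\eta,s)=(\theta+\sigma u_j,\sigma S_j)$ preserves $d\theta\,d\sigma/\sigma$. The data at look $j$ consist of $(\eta,s)$ and the residual pattern. Given these data, $(S_j,\xi_j,\dots,\xi_N)$ keeps its original law.

As in Section 3.2, write coverage and widths as integrals over $\delta_0$, with $d\delta_0/\sigma=S_jdt_j$. The conditional payoff from look $j$ onward, at $t_j=t$, is
$$\mathbb E_t\Big[S_j\Big(1\{\delta_0\in C_N\}\psi(t_NS_N)\Pi_0(\sigma)\pi(\eta-\sigma u_j^*)-\sum_{m\ge j}1\{\delta_0\in C_m\}\Pi_m(\sigma)\pi(\eta-\sigma u_j)\Big)\Big],\tag{15}$$
where $\sigma=s/S_j$.

Replace both values of $\pi$ in (15) by $\pi(\eta)$. By (13), this changes (15) by at most $K\pi(\eta)\lambda(\eta)\Pi_0(s)(1+s)^7$, uniformly in $t$ and $C$. Here we use the bounds
$$\Pi_m(\sigma)(1+\sigma)^7\le K(S_j^{-1/2}+S_j^8)\Pi_0(s)(1+s)^7,\qquad\psi(t_NS_N)(1+|u_j^*|)^7\le K(1+|\varepsilon|)^7.$$
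After the replacement, backward induction and (10) show that keeping $\delta_0$ earns at most $\pi(\eta)H_j(t,s)$, with equality if $J$ is followed afterwards.

Let $E_j$ be the set of pairs (data at look $j$, $t$) at which $C$ and $J$ first disagree at look $j$. On $E_j$, let $\Xi_j$ be the payoff (15) of $C$ minus that of $J$. Then
$$0\le\mathcal B(C)-\mathcal B(J)=\sum_j\int_{E_j}\Xi_j,\qquad\Xi_j\le\pi(\eta)\Pi_0(s)\big(Q-c_1m_j(t)\big),\tag{16}$$
where $Q=K\lambda(\eta)(1+s)^7$. The integral is with respect to $dt\,d\eta\,ds/s$ and the law of the residual pattern.

**Step 4) Passing to the limit.** Fix the data at look $j$. We claim that
$$\int_{E_j}(\Xi_j)_+\,dt\le K\pi(\eta)\Pi_0(s)Q^2.$$
If $Q<c_1$, this follows from (16), since $\Xi_j$ can be positive only on a set of length at most $4Q/c_1$.

If $Q\ge c_1$, use (16) on $|t|\le r_j$. On $|t|>r_j$, $J$ earns zero, so $\Xi_j$ is at most the coverage term of (15). The integral of that term over $t$ is at most $\mathbb E[\Pi_0(\sigma)\pi(\eta-\sigma u_j)]$. To bound this expectation, first suppose $\nu_j\ge1$ and $\sigma$ is unknown, so that $\mathbb ES_j^{-1/2}<\infty$. The estimates of Step 3 then bound it by $K\pi(\eta)\Pi_0(s)(1+Q)$. For known $\sigma$ the same bound is immediate from (13). This proves the claim.

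Since $\int\Pi_0(s)(1+s)^{14}ds/s<\infty$, (14) shows that $\sum_j\int_{E_j}(\Xi_j)_+\to0$ as $b\to0$. By the first part of (16), the integrals of the negative parts tend to zero as well. The second part and Fatou's lemma then give
$$\int_{E_j}\Pi_0(s)\,m_j(t)=0\qquad\text{for every }j.$$
The measure on the outcomes is equivalent to Lebesgue measure. Hence each $E_j$ is null under every parameter value, and $|C_m\triangle J_m|=0$ almost surely for all $m$. ∎
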